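# The Critical Drift Rate for Online LQR against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that a policy gradient update has $\tilde O(\sqrt T)$ regret in online LQR when the unknown system shifts adversarially by $O(1/T)$ per step, and asked whether faster shifts can be handled. We find the limit for an adaptive adversary, which chooses each system after seeing the current state. We assume Gaussian disturbances and fixed dimensions and stability constants. The comparator is a strongly stable piecewise-linear policy on constantly many fixed segments, replayed on the realized systems. For a known drift rate $\delta\le1/\mathrm{polylog}\,T$ and at least two states, the minimax regret is $\tilde\Theta(\sqrt T+\delta^2T)$. Up to logarithms, $\sqrt T$ regret therefore survives until $\delta=T^{-1/4}$ and no further. The lower bound uses a drift that has no effect on the learner's trajectory. We also show that an adversary who observes the state with any fixed delay can still force regret $\Omega(\delta^4T)$ for small $\delta$.

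## 1 Introduction

An unknown linear system with quadratic costs can be controlled with $\tilde O(\sqrt T)$ regret. Zhang [1] showed that this rate tolerates a drift of $O(1/T)$ per step, when regret is measured against piecewise-linear policies with constantly many segments. That paper closes by asking about faster drift.

The shift in [1] is called adversarial, but what the adversary may observe is not specified. We let it observe the states. This covers plants whose coefficients respond to their own motion, through wear or an unmodeled nonlinearity. Following the usual convention for adaptive adversaries, we evaluate the comparator on the systems and disturbances that actually occurred.

In this paper, we show that the critical drift rate in this model is $T^{-1/4}$. A two-dimensional example forces regret $\Omega(\delta^2T)$ on every learner for all small $\delta$, although the learner's trajectory is exactly that of a fixed, known system. Conversely, we give a policy gradient method with regret $\tilde O(\sqrt T+\delta^2T)$ for known $\delta\le1/\mathrm{polylog}\,T$, with the dimensions and other problem parameters held constant. The upper bound also covers systems chosen in advance. The new lower bounds need adaptivity.

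## 2 Related Works

**Online LQR.** For time-invariant systems, efficient algorithms achieve $\tilde O(\sqrt T)$ regret [2, 3], and $\Omega(\sqrt T)$ is necessary [4, 5].

**Time-Varying Systems.** Gradu et al. [6] treat dynamics that are revealed online. For unknown dynamics of total variation $V$, with stabilizing gains supplied, Luo et al. [7] obtain the optimal dynamic regret $\tilde O(V^{2/5}T^{3/5})$. Their benchmark is stronger than ours, and their bound is $T^{9/10}$ at $\delta=T^{-1/4}$.

The closest lower bound is due to Minasyan et al. [8]. In non-stochastic control with an oblivious adversary, they prove linear regret against disturbance-based policies, but show that sublinear regret against state feedback is possible. Our lower bounds hold against one fixed state-feedback gain, with Gaussian noise. We do not study policy regret [9], in which the adversary would also react to the comparator.

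**Techniques.** Our first example rests on the non-uniqueness of the factorization $f(x)=A(x)x$, familiar from state-dependent Riccati control [10]. The algorithm uses several known tools:

- the cost identity of [11], read as a form of strong convexity as in [1];
- the product estimator and restarted learning rate of [1];
- strongly convex online gradient descent [12];
- decorrelating regression weights [13];
- switching through a finite list of gains [14], and an abort rule as in [4].

Paying for exploration out of earlier gains is similar in spirit to [15].

## 3 Background

**Online LQR with an adaptive adversary.** Let $x_0=0$. At each time $t=0,\dots,T-1$, the adversary chooses $\Theta_t=[A_t\ B_t]$ using $x_0,u_0,\dots,x_t$ and its own randomness. The learner observes the states but not $\Theta_t$, and chooses a possibly randomized $u_t\in\mathbb R^k$. It pays $c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t$, and
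$$x_{t+1}=A_tx_t+B_tu_t+w_t\in\mathbb R^d.$$
The adversary has *delay* $\tau$ if it uses the trajectory only up to $x_{t-\tau}$.

**Time-invariant systems.** Call $(\Theta,K)$ a *stable pair* if $F=A+BK$ has spectral radius below one. For such a pair define
$$P_\Theta(K)=\sum_{j\ge0}(F^j)^\top(Q+K^\top RK)F^j,\qquad \Sigma_\Theta(K)=\sum_{j\ge0}F^j(F^j)^\top.$$
With unit noise covariance, the steady-state cost is $J_\Theta(K)=\operatorname{Tr}P_\Theta(K)$, and its minimizer is $K^*(\Theta)$. Put $E_K=RK+B^\top P(K)F$. By [11], $\nabla J(K)=2E_K\Sigma(K)$, and for stabilizing $K,K^\circ$ with $\Delta=K-K^\circ$,
$$J(K)-J(K^\circ)=\operatorname{Tr}\Big(\Sigma(K^\circ)\big[2\Delta^\top E_K-\Delta^\top(R+B^\top P(K)B)\Delta\big]\Big).\tag{1}$$

**Definition 3.1 (Strong stability).** A gain $K$ is $(\kappa,\gamma)$-strongly stable for $\Theta$ if $A+BK=VMV^{-1}$ with $\|M\|_2\le1-\gamma$ and $\|K\|_2,\|V\|_2,\|V^{-1}\|_2\le\kappa$.

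**Additional notations.** The norm $\|\cdot\|_2$ is the operator norm, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $J_t=J_{\Theta_t}$ and $K_t^*=K^*(\Theta_t)$.

## 4 Main Result

**Assumptions.** These are the assumptions of [1] with a general drift rate and normalized noise. No initial stabilizing gain is needed.

1. **Drift:** surely, $\|A_{t+1}-A_t\|_2,\|B_{t+1}-B_t\|_2\le\delta$ and $\|A_t\|_2,\|B_t\|_2\le D$.
2. **Stabilizability:** every $\Theta_t$ has a $(\kappa,\gamma)$-strongly stable gain.
3. **Disturbances:** $w_t\sim N(0,I)$ is independent of everything chosen before it.
4. **Costs:** $Q$ and $R$ are known, with eigenvalues in $[\alpha,\beta]$, where $\alpha>0$.

Fix a known partition of the horizon into $S$ segments. Let $\Pi$ consist of the policies that use one gain on each segment, that gain being $(\kappa,\gamma)$-strongly stable for every realized system of the segment. Run $\pi\in\Pi$ from $x_0^\pi=0$ on the realized $(\Theta_t,w_t)$, and set
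$$\mathrm{Reg}(\pi)=\sum_{t<T}\big(c(x_t,u_t)-c(x_t^\pi,u_t^\pi)\big),\qquad \mathrm{Reg}=\max\Big\{0,\sup_{\pi\in\Pi}\mathrm{Reg}(\pi)\Big\}.$$
If $\Pi$ is empty, which fast drift permits, then $\mathrm{Reg}=0$.

The *standard parameters* are $d=2$, $k=1$, $Q=I$, $R=1$, $D=\kappa=1$ and $\gamma=1/4$.

**Theorem 1 (Lower bound).** There is an absolute $c>0$ with the following property. Take the standard parameters, $0<\delta\le c$ and $T\ge6$. For every learner there are an adaptive adversary and a deterministic gain $K$, surely in $\Pi$, such that
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,\delta^2T.$$

**Theorem 2 (Upper bound).** There are $C,T_0$, depending only on $d,k,D,\kappa,\gamma,\alpha,\beta,S$, with the following property. If $T\ge T_0$ and $\delta\le\log^{-20}T$, then Algorithm 1, given these parameters, $T$ and $\delta$, satisfies
$$\mathbb E\,\mathrm{Reg}\le C(\sqrt T+\delta^2T)\log^{46}T$$
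against every adaptive adversary.

**Theorem 3 (Delayed adversary).** There is an absolute $c>0$ with the following property. Take the standard parameters, $\tau\ge1$, $0<\delta\le c\,16^{-\tau}$ and $T\ge2\tau+6$. For every learner there are an adversary with delay $\tau$ and a deterministic gain $K$, surely in $\Pi$, such that
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,16^{-\tau}\delta^4T.$$

**Remarks.**

- By [4, Theorem 3], for every learner there is a scalar time-invariant system with unit costs, $|a|,|b|\le1$ and optimal cost $J^*\le2$, on which the expected total cost is $TJ^*+\Omega(\sqrt T)$. Its optimal gain is $(1,1/4)$-strongly stable and costs at most $TJ^*$ from $x_0=0$.
- Examples can be padded with pure-noise states and inputs that have no effect. So, for $d\ge2$ and the remaining parameters standard, Theorems 1 and 2 give minimax regret $\tilde\Theta(\sqrt T+\delta^2T)$ in the range of Theorem 2.
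- The zero gain is strongly stable throughout both of our examples, so the stable initialization of [1] does not help.
- We have not optimized the logarithms. Unlike the constants in [1], $C$ and $T_0$ are not claimed to be polynomial in the parameters.

## 5 Drift That the Learner Cannot See

Each construction hides a sign $\theta\in\{\pm1\}$. We bound the regret averaged over $\theta$, which gives the same bound for one of the two signs. In this section $c,C$ are absolute constants.

Write $x_t=(y_t,z_t)$ and $w_t=(w_t^1,w_t^2)$. Quantities with a negative time index are zero. The comparator, marked by $\circ$, plays $u_t^\circ=-\theta\lambda z_t^\circ$ for a small $\lambda>0$. Put $\zeta=z^\circ-z$.

For random sequences define
$$\langle f,g\rangle_*=\mathbb E\sum_{t<T}f_tg_t,\qquad(\mathcal Lf)_t=\sum_{j<t}2^{-(t-1-j)}f_j.$$
Then $\|\mathcal Lf\|_*\le2\|f\|_*$. Let $z^0=\mathcal Lw^2$. If each $f_t$ is determined before $w_t$ is drawn, conditioning at time $t$ gives
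$$\langle z^0,\mathcal Lf\rangle_*=\sum_{t\le T-2}\omega_t\,\mathbb E[z_t^0f_t],\qquad \omega_t=\sum_{j=1}^{T-1-t}2^{1-2j}\in[\tfrac12,\tfrac23].\tag{2}$$

In both examples, the comparator's closed-loop matrices have operator norm at most $3/4$. It therefore belongs to $\Pi$, and $\|y^\circ\|_*,\|z^\circ\|_*\le C\sqrt T$. We may assume that $U=\|u\|_*$ is finite, since otherwise the expected regret is infinite.

### 5.1 Proof of Theorem 1

Let $B_t=e_1$ and
$$A_t=\begin{pmatrix}0&0\\0&1/2\end{pmatrix}+\theta\delta\,e_2e_1^\top\Big(I-\frac{x_tx_t^\top}{\|x_t\|^2}\Big),$$
omitting the second term when $x_t=0$. Two orthogonal projections differ by at most one in operator norm, so the drift is at most $\delta$.

The perturbation annihilates $x_t$. Whatever the learner does,
$$y_{t+1}=u_t+w_t^1,\qquad z_{t+1}=z_t/2+w_t^2.$$
Thus $y,z,u$ are the same random variables for both signs, and $z=z^0$.

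The comparator does feel the perturbation. The first row of the projection is $(q_t,q_t')$, where $q_t=z_t^2/(y_t^2+z_t^2)$ and $|q_t'|\le1$. Since $y_t^\circ-y_t=u_{t-1}^\circ-u_{t-1}$,
$$\zeta_{t+1}=\zeta_t/2-\delta\lambda q_tz_{t-1}-\theta\delta q_tu_{t-1}+\nu_t,\qquad \nu_t=\theta\delta q_t'\zeta_t-\delta\lambda q_t\zeta_{t-1}.\tag{3}$$
Take $\lambda\le\delta\le1/8$. Then $\|\nu\|_*\le2\delta\|\zeta\|_*$, and (3) yields
$$\|\zeta\|_*\le C\delta(\lambda\sqrt T+U),\qquad\|\nu\|_*\le C\delta^2(\lambda\sqrt T+U).$$

Each action is independent of the disturbance added to it. Expanding the costs therefore gives
$$\mathbb E\,\mathrm{Reg}(K)\ge U^2-2\lambda^2\|z^\circ\|_*^2-\|\zeta\|_*^2-2\langle z,\zeta\rangle_*.$$
Substitute (3) into the last term and average over $\theta$. The term $\theta\delta q_tu_{t-1}$ cancels. For small $\delta$, (2) shows that the average is at least
$$\tfrac34U^2-C\lambda^2T-C\delta^2\sqrt T(\lambda\sqrt T+U)+2\delta\lambda\sum_{t\le T-2}\omega_t\,\mathbb E[z_{t-1}q_tz_t].\tag{4}$$

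Given $z_{t-1}=z$ and $u_{t-1}=u$, the conditional mean of $q_tz_t$ is
$$\psi(z,u)=\mathbb E\frac{Z^3}{Y^2+Z^2},\qquad Z\sim N(z/2,1),\quad Y\sim N(u,1)\ \text{independent}.$$
This function is continuous, and it is odd and strictly increasing in $z$. Hence $z\psi(z,u)\ge0$ everywhere, and $z\psi(z,u)\ge c$ when $|z|\ge1$ and $|u|\le1$. For $t\ge2$ we have $\Pr(|z_{t-1}|\ge1)\ge0.3$, so the sum in (4) is at least $c\,(0.3(T-3)-U^2)$.

Finally, use $C\delta^2\sqrt T\,U\le U^2/4+C^2\delta^4T$. For small $\delta$, expression (4) is at least
$$(c\,\delta\lambda-C\lambda^2-C\delta^3)T.$$
Taking $\lambda$ to be a small constant multiple of $\delta$ proves the theorem. ∎

### 5.2 Proof of Theorem 3

A delayed adversary cannot annihilate the current state. Instead it hides a correlation between an input coefficient and a later state coefficient.

Let $\epsilon=\delta/2$, let $b_t$ be independent uniform signs, and set
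$$y_{t+1}=y_t/2+\epsilon b_tu_t+w_t^1,\qquad z_{t+1}=z_t/2+\theta\epsilon a_{t-\tau-1}y_t+w_t^2.$$
The sign $a_t$ is a corrected copy of $b_t$. The posterior mean of $b_t$ after the transition is
$$\bar b_t=\tanh\big(\epsilon u_t(y_{t+1}-y_t/2)\big).$$
If $b_t=\operatorname{sign}\bar b_t$, the adversary sets $a_t=-b_t$ with probability $|\bar b_t|/(1+|\bar b_t|)$. In all other cases $a_t=b_t$. Given the transition, $a_t$ is then uniform and $a_tb_t$ has mean $1-|\bar b_t|$. This adversary has delay $\tau$ and drift at most $\delta$.

**The learner's information.** Let $\mathcal H_t$ be generated by the learner's random seed and $x_0,\dots,x_t$. Given the seed, the joint density of these states and the pairs $(a_i,b_i)_{i<t}$ is a product of factors, each involving at most one pair. The pair with index $i$ enters the transition to $y_{i+1}$, the correction rule, and, if $i+\tau+2\le t$, the transition to $z_{i+\tau+2}$. This has three consequences.

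1. The pairs are independent given $\mathcal H_t$. For $i=t-\tau-1\ge0$, the sign $a_i$ is conditionally uniform and $\mathbb E[a_ib_i\mid\mathcal H_t]=1-|\bar b_i|$.
2. Summing out $b_i$ leaves a uniform weight on $a_i$. Hence the law of the learner's trajectory does not depend on $\theta$.
3. We have $\mathbb E[z_{t+1}\mid\mathcal H_t,y_{t+1}]=z_t/2$.

**The comparator's gain.** Take $\lambda\le\epsilon^2$ and put $f_t=\theta a_{t-\tau-1}(y_t^\circ-y_t)$. Then
$$y^\circ-y=\epsilon\mathcal L\big(b(u^\circ-u)\big),\qquad\zeta=\epsilon\mathcal Lf.$$
It follows that $\|f\|_*\le C\epsilon(\lambda\sqrt T+U)$. Also $\|z-z^0\|_*\le C\epsilon(\sqrt T+U)$.

Since $b_t$ is fresh, $\mathbb Ey_{t+1}^2=\frac14\mathbb Ey_t^2+1+\epsilon^2\mathbb Eu_t^2$, and the same holds for the comparator. Therefore
$$\mathbb E\,\mathrm{Reg}(K)\ge U^2-C\lambda^2T-\|\zeta\|_*^2-2\langle z,\zeta\rangle_*.$$

Let $\mathrm{Err}=\epsilon^3(\lambda\sqrt T+U)(\sqrt T+U)$, so that $\|\zeta\|_*^2\le C\,\mathrm{Err}$. In $\langle z,\zeta\rangle_*$, replace $z$ by $z^0$, apply (2), change $z^0$ back to $z$, and replace $u_j^\circ$ by $-\theta\lambda z_j$. Each replacement costs at most $C\,\mathrm{Err}$. With $i=t-\tau-1$, we obtain
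$$-\langle z,\zeta\rangle_*\ge\epsilon^2\sum_{t\le T-2}\omega_t\sum_{j<t}2^{-(t-1-j)}\,\mathbb E\big[a_ib_j(\lambda z_j+\theta u_j)z_t\big]-C\,\mathrm{Err}.$$

By consequence 1, only $j=i$ contributes. By consequence 2, the term in $\theta u_i$ vanishes on averaging over $\theta$. By consequence 3, the remaining expectation equals
$$\lambda\,2^{-\tau-1}\,\mathbb E[(1-|\bar b_i|)z_i^2]\ge0.$$

When $|u_i|\le1$, we have $\mathbb E[|\bar b_i|\mid\mathcal H_i]\le2\epsilon\le1/2$. For $i\ge1$, the fresh Gaussian term in $z_i$ gives $\Pr(|z_i|\ge1)\ge0.3$. Thus
$$\mathbb E[(1-|\bar b_i|)z_i^2]\ge\tfrac12(0.3-\mathbb Eu_i^2).$$
There are $T-\tau-3\ge T/2$ such indices. Absorbing the terms in $U$ as before, the average regret is at least
$$(c\,4^{-\tau}\epsilon^2\lambda-C\lambda^2-C\epsilon^5)T.$$
Take $\lambda$ to be a small constant multiple of $4^{-\tau}\epsilon^2$. ∎

## 6 Algorithm

From now on, $c,C$ depend on the parameters listed in Theorem 2, and $T$ is large. Replacing $\delta$ by $\max\{\delta,T^{-1/4}\}$, we may assume
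$$\delta^{-2}\le\sqrt T\le\delta^2T.$$

The system can change completely in $1/\delta$ steps, while the regret budget pays for an experiment only about once in $1/\delta^2$ steps. The learner therefore plays a gradient iterate and *audits* it at random times. If an audit finds the iterate far from optimal, the learner temporarily *tracks* the estimated optimal gain, and raises its audit rate.

**Constants.** Let $\mathcal M$ be the compact set of systems satisfying the norm bound and Assumption 2. Consider the pairs $(\Theta,K)$ with $\Theta\in\mathcal M$ and $K$ either optimal or $(\kappa,\gamma)$-strongly stable. They form a compact set. Choose $r_0>0$ so that its closed $2r_0$-neighborhood contains only stable pairs, and let $\mathcal U$ be its closed $r_0$-neighborhood.

The maps $P$ and $\Sigma$ are rational on stable pairs. The map $K^*$ is smooth by the implicit function theorem applied to $E_K=0$. These maps and their first derivatives are thus Lipschitz on the larger neighborhood. Put $\mu=\alpha/4$.

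**Lemma 6.1.** There are $r\in(0,r_0/2]$, $r_1>0$ and $\rho<1$ such that the following hold for $(\Theta,K^\circ)\in\mathcal U$ with $\Theta\in\mathcal M$.

(a) A product of $j$ matrices $A'+B'K^\circ$, each with $\|\Theta'-\Theta\|\le r_1$, has norm at most $C\rho^j$. So does a product of $j$ consecutive matrices $A_t+B_tK^\circ$ with $(\Theta_t,K^\circ)\in\mathcal U$ throughout.

(b) If $\|K-K^*(\Theta)\|\le2r$, then
$$J(K)-J(K^\circ)\le\langle\nabla J(K),K-K^\circ\rangle-2\mu\|K-K^\circ\|^2.$$

(c) If $\|\hat K-K^*(\Theta)\|\le\varepsilon\le2r$, then for every $K$,
$$J(\hat K)-J(K^\circ)\le\langle2\mu(K-\hat K),K-K^\circ\rangle-\mu\|K-K^\circ\|^2-\mu\|K-\hat K\|^2+C\varepsilon^2.$$

*Proof.* (a) We have $\alpha I\preceq P\preceq CI$ and $F^\top PF\preceq P-\alpha I$. So $F$ and its small perturbations contract uniformly in the norm defined by $P$. For the second claim, apply the first on windows of a constant length $j$ with $C\rho^j\le1/2$, and enlarge $C$ and $\rho$. This is allowed because $\delta$ is small.

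(b) In the linear term of (1), replace $\Sigma(K^\circ)$ by $\Sigma(K)$. Since $E_{K^*}=0$, the error is at most $Cr\|\Delta\|^2$. The quadratic term is at most $-\alpha\|\Delta\|^2$. Choose $r$ small.

(c) By (b) and $\|\nabla J(\hat K)\|\le C\varepsilon$, the left side is at most $C\varepsilon^2-\mu\|\hat K-K^\circ\|^2$. Expand the square around $K$. ∎

Let $\mathcal B$ be a Frobenius ball about zero containing all gains that occur in $\mathcal U$. Let $\mathcal N\subset\mathcal B$ be a finite $r_0$-net of it. Let $G,G_0$ be large constants, fixed below, and set
$$\Lambda=\lceil\log T\rceil,\qquad m=\Lambda^8,\qquad H=\Lambda^2,\qquad n=4H+2,$$
$$L=\Big\lceil\frac1{\delta\Lambda}\Big\rceil,\qquad \ell=\lceil\delta^{-3}\Lambda^{-16}\rceil,\qquad t_0=\Lambda^2\delta^{-2},\qquad\eta_t=\frac1{\mu(t_0+\mathrm{age}(t))}.$$
Here $\mathrm{age}(t)$ is the time since the current segment began. Note that $t_0\le\ell\le T$. Divide each segment into *blocks* of length $\ell$, the last possibly shorter.

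**Algorithm 1: Audited policy gradient**

Start with $K_0=0$ and update $K_{t+1}=\mathrm{Proj}_{\mathcal B}(K_t-\eta_tg_t)$, where $g_t=0$ unless specified. A time $t$ is *free* if no audit or tracking phase is already under way. At a free time:

1. Set $p_t=(1+Z)\delta^2$, where $Z$ counts the audits begun earlier in this block that led to tracking.
2. If $\|x_t\|>\Lambda^2$, run a *forced* audit of $K_t$.
3. Otherwise draw $\chi_t\sim\mathrm{Bernoulli}(p_t)$. If $\chi_t=0$, play $u_t=K_tx_t$, called a *plain step*. If $\chi_t=1$, audit $K_t$ and set $g_t=\hat g/p_t$.
4. If either kind of audit returns $\hat K$ with $\|K_t-\hat K\|>r$, track for the next $L$ steps. At each such step $s$, play $u_s=\hat Kx_s$ and set $g_s=2\mu(K_s-\hat K)$.

If an audit fails, or if ever $\|x_t\|>\Lambda^3$, *abort*. From then on, for $j=1,2,\dots$, play the $j$-th gain of $\mathcal N$, listed cyclically, as long as $\|x_t\|\le G^j\Lambda^3$.

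Since $Z\le1+\ell/L$, we have $p_t\le1$. An audit's update is dated at its first step. This is only bookkeeping, because the new iterate is not used until the audit ends.

**Algorithm 2: Estimation run with gain $K'$**

Start with $Y=I_{d+k}$ and $\hat\Theta=0$. For $m$ steps, play $u_t=K'x_t+\xi_t$ with fresh $\xi_t\sim N(0,I)$, and set
$$\phi_t=\binom{x_t}{u_t},\quad h_t=\frac{Y^\top\phi_t}{\Lambda^6+\|\phi_t\|^2},\quad\hat\Theta\leftarrow\hat\Theta+x_{t+1}h_t^\top,\quad Y\leftarrow Y-\phi_th_t^\top.$$

**Algorithm 3: Audit of $K$**

1. Run Algorithm 2 with the gains of $\mathcal N$ in turn, abandoning the $j$-th run if $\|x_t\|>G^j\Lambda^2$. Stop at the first completed run and put $\hat K=K^*(\hat\Theta)$. Fail if this does not define a gain in $\mathcal B$.
2. Make $n$ further runs with gain $\hat K$, obtaining $\hat\Theta_1,\dots,\hat\Theta_n$. Put $F_i=\hat A_i+\hat B_iK$.
3. From $\hat P=0$, iterate $\hat P\leftarrow Q+K^\top RK+F_{2i-1}^\top\hat PF_{2i}$ for $i=1,\dots,H$.
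4. From $\hat\Sigma=0$, iterate $\hat\Sigma\leftarrow I+F_{2i-1}\hat\Sigma F_{2i}^\top$ for $i=H+1,\dots,2H$.
5. Return $\hat K$ and the projection $\hat g$ onto the ball of radius $G_0$ of
$$\mathcal G(\hat\Theta_1,\dots,\hat\Theta_n)=2(RK+\hat B_{n-1}^\top\hat PF_n)\hat\Sigma.$$

## 7 Analysis

**Proof Overview.** There are three errors that could each cost $\delta T$: the bias of the gradient, the difference between actual and steady-state costs, and the steps at which a poor iterate goes unnoticed. We bound their leading parts by $\tilde O(\delta)\sum_t\|K_t-K_t^\circ\|$, where $K_t^\circ$ is the comparator's gain. The curvature in Lemma 6.1 reduces this to $\tilde O(\delta^2T)$. The extra negative term in Lemma 6.1(c) pays for the additional audits.

An event is *overwhelming* if it fails with probability at most $e^{-c\Lambda^2}$. An intersection of $T^{O(1)}$ such events is overwhelming. If the last audit would overrun the horizon, we complete it on a frozen system for the analysis.

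### 7.1 System Estimation

Fix $C_0\ge1$ with the following property. If a step uses a gain in $\mathcal B$, and the state, $w_t$ and $\xi_t$ have norm at most $X$, then the next state has norm at most $C_0X$.

**Lemma 7.1.** An audit lasts at most $C\Lambda^{10}$ steps. Suppose it begins at time $s$ with $\|x_s\|\le C_0\Lambda^2$. Conditionally on the past, including $\Theta_s$:

(a) With overwhelming probability it does not fail, keeps $\|\phi_t\|\le C\Lambda^2$, ends with $\|x\|\le C\Lambda$, and returns $\hat K$ with $\|\hat K-K_s^*\|\le C/\Lambda$.

(b) If $\|K-K_s^*\|\le2r$, then $\|\mathbb E\hat g-\nabla J_s(K)\|\le C\delta\Lambda^{20}$. Here $\hat g=0$ in case of an abort.

*Proof.* The length is at most $(|\mathcal N|+n)m$. In a completed run $\sum_t\phi_th_t^\top=I-Y_{\rm end}$, so
$$\hat\Theta-\Theta_s=W-\Theta_sY_{\rm end}+\sum_t(\Theta_t-\Theta_s)\phi_th_t^\top,\qquad W=\sum_tw_th_t^\top.$$
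The update of $Y$ gives
$$\|Y_t\|^2-\|Y_{t+1}\|^2\ge\frac{\|Y_t^\top\phi_t\|^2}{\Lambda^6+\|\phi_t\|^2}\ge\Lambda^6\|h_t\|^2.\tag{5}$$
Hence $\sum\|h_t\|^2\le C\Lambda^{-6}$ surely. Each $h_t$ is determined before $w_t$, and we set $h_t=0$ once a run is interrupted. So $W$ is conditionally centered, and its entries are sub-Gaussian with variance proxy $C\Lambda^{-6}$. Also $\|\phi_th_t^\top\|\le C$, so the drift term is at most $C\delta\Lambda^{18}$.

To bound $Y_{\rm end}$, consider a step other than the first. The matrix $Y_t$ is determined before $w_{t-1}$ is drawn. Given that past, $\phi_t$ is Gaussian with covariance at least $cI$. Testing against a top singular vector shows that $\|Y_t^\top\phi_t\|\ge c\|Y_t\|$ with conditional probability at least $1/2$.

By Azuma's inequality, the probability of completing a run with fewer than $m/4$ such steps is at most $e^{-cm}$. If $\|\phi_t\|\le\Lambda^3$, then by (5) each such step multiplies $\|Y\|^2$ by at most $1-c\Lambda^{-6}$. Thus, with overwhelming probability, every completed run with $\|\phi_t\|\le\Lambda^3$ throughout satisfies
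$$\|W\|\le1/\Lambda,\qquad\|\hat\Theta-\Theta_s-W\|\le C\delta\Lambda^{18}\le1/\Lambda.\tag{6}$$

(a) With overwhelming probability all $\|w_t\|,\|\xi_t\|\le\Lambda$. The $j$-th search run then starts from a state of norm at most $C_0G^{j-1}\Lambda^2$. Some $K'\in\mathcal N$ has $(\Theta_s,K')\in\mathcal U$. By Lemma 6.1(a), its run is not abandoned if $G$ is large enough.

So some run completes, with $\|\phi_t\|\le C\Lambda^2$ throughout the search, and (6) gives the bound on $\hat K$. In particular $(\Theta_s,\hat K)\in\mathcal U$. Lemma 6.1(a) now gives the state bounds for the remaining runs.

(b) Here $(\Theta_s,K)\in\mathcal U$. By Lemma 6.1(a), $\|\mathcal G\|$ is bounded by a constant, which we take as $G_0$, when all arguments are within $r_1$ of $\Theta_s$. Since $\mathcal G$ is affine in each argument, it is $C$-Lipschitz in each on this set. Moreover,
$$\mathcal G(\Theta_s,\dots,\Theta_s)=\nabla J_s(K)+O(\rho^H).$$

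Let $W_i'=W_i\mathbf 1\{\|W_i\|\le1/\Lambda\}$. Given the history before run $i$, its mean has norm at most $1/T$. Taking conditional expectations from the last run backwards shows that
$$\mathbb E\,\mathcal G(\Theta_s+W_1',\dots,\Theta_s+W_n')=\nabla J_s(K)+O(n/T).$$
By (6), the variable inside this expectation is within $Cn\delta\Lambda^{18}$ of $\hat g$ with overwhelming probability. It is always within $2G_0$. ∎

### 7.2 Maintaining Stability

Call a free time *good* if $\|K_t-K_t^*\|\le2r$, and *bad* otherwise.

**Lemma 7.2.** With overwhelming probability:

(a) The learner never aborts, and always $\|w_t\|\le\Lambda$ and $\|x_t\|,\|u_t\|\le C\Lambda^2$.

(b) At each tracking step, $\|\hat K-K_t^*\|\le C/\Lambda$ and $\|K_t-\hat K\|\ge r/2$.

(c) Every audit begun at a bad time leads to tracking, and every forced audit begins at a bad time.

*Proof.* Work on the event that all noises have norm at most $\Lambda$ and that every audit satisfying the hypothesis of Lemma 7.1 satisfies its conclusion (a).

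During such an audit and its tracking phase, the system moves by at most $C/\Lambda$. The iterate moves by at most $C(\delta^{-2}+L)/t_0\le C/\Lambda^2$. This gives (b) for that phase. By Lemma 6.1(a), the state stays below $C\Lambda$ during tracking. A plain step ends with $\|x\|\le C_0\Lambda^2$. By induction every audit satisfies the hypothesis, which proves (a) and (b).

An audit at a bad time finds $\|K_t-\hat K\|\ge2r-C/\Lambda>r$. Now let $t$ be good. Let $s$ be the end of the preceding audit or tracking phase, or zero if there is none. The gain $K_t$ has been played since $s$. With $s'=\max\{s,t-\Lambda\}$, Lemma 6.1(a) gives
$$\|x_t\|\le C\rho^{t-s'}\|x_{s'}\|+C\Lambda\le C\Lambda<\Lambda^2.$$
So no audit is forced at $t$. ∎

**Lemma 7.3.** Let $T_{\rm au}$ and $T_{\rm tr}$ count the audit steps and tracking steps. With overwhelming probability:

(a) Each block contains at most $C\Lambda^3\delta^{-2}$ bad times.

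(b) $\sum_t\eta_t\|g_t\|\le C\Lambda$.

(c) $\Lambda^4T_{\rm au}\le C(T_{\rm tr}+L)/\Lambda+C\Lambda^{14}\delta^2T$.

*Proof.* (a) Fix a block and a counter value $Z$, and let $p=(1+Z)\delta^2$. The probability that the first $\lceil\Lambda^2/p\rceil$ coins at bad times with this counter are all zero is at most $e^{-\Lambda^2}$. An audit at a bad time raises the counter. Summing $\lceil\Lambda^2/p\rceil$ over the possible values of $Z$ gives the claim.

(b) Interpret $\chi_t/p_t$ as zero when no coin is drawn. The variable $\delta^2\chi_t/p_t$ lies in $[0,1]$ and has conditional mean at most $\delta^2$. The exponential Markov inequality gives, with overwhelming probability, for all intervals $I$,
$$\sum_{t\in I}\chi_t/p_t\le2|I|+t_0.\tag{7}$$
Hence $\sum_{t\in I}\|g_t\|\le C(|I|+t_0)$. Split each segment into $O(\Lambda)$ intervals on which $t_0+\mathrm{age}(t)$ doubles. Each contributes at most $C$.

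(c) Suppose $Z_j$ audits begun in block $j$ lead to tracking. By (7), the block has at most $3\ell\delta^2(1+Z_j)$ random audits. By Lemma 7.2(c), it has at most $Z_j$ forced audits. Therefore
$$\Lambda^4T_{\rm au}\le C\Lambda^{14}\Big(\delta^2T+\ell\delta^2\sum_jZ_j\Big).$$
Now use $\Lambda^{14}\ell\delta^2\le2L/\Lambda$ and $L\sum_jZ_j\le T_{\rm tr}+L$. ∎

### 7.3 Bounding the Regret

Fix a deterministic policy $\pi$ with gains $K_t^\circ\in\mathcal B$ that are constant on segments. Write $x_t^\circ$ for its state and $\Delta_t=K_t-K_t^\circ$. Say that $\pi$ is *valid* on a run if $(\Theta_t,K_t^\circ)\in\mathcal U$ for all $t$.

A step is *regular* if it is a good plain step or a tracking step. Let $\tilde K_t$ be the gain played at regular steps, and $\tilde K_t=K_t^\circ$ at all other steps.

**Lemma 7.4.** With overwhelming probability, if $\pi$ is valid then
$$\mathrm{Reg}(\pi)\le\sum_t\big(J_t(\tilde K_t)-J_t(K_t^\circ)\big)+C\Lambda^4\Big(\delta\sum_t\|\Delta_t\|+\sum_{t\text{ bad}}\|\Delta_t\|+\delta T_{\rm tr}+T_{\rm au}+\sqrt T\Big).$$

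*Proof.* Work on the event of Lemma 7.2. Let $P_t=P_{\Theta_t}(\tilde K_t)$, $P_t^\circ=P_{\Theta_t}(K_t^\circ)$ and $\bar x_{t+1}=A_tx_t+B_tu_t$. Then
$$c(x_t,u_t)=J_t(\tilde K_t)+x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}+M_t+\varrho_t,$$
where
$$M_t=2w_t^\top P_t\bar x_{t+1}+w_t^\top P_tw_t-\operatorname{Tr}P_t,\qquad\varrho_t=c(x_t,u_t)+\bar x_{t+1}^\top P_t\bar x_{t+1}-x_t^\top P_tx_t.$$
The residual $\varrho_t$ vanishes when $u_t=\tilde K_tx_t$. It is at most $C\Lambda^4\|\Delta_t\|$ at a bad plain step, and at most $C\Lambda^4$ at an audit step. The comparator obeys the same identity with $P_t^\circ$ and zero residual.

By Lemma 6.1(a), $\|x_t^\circ\|\le C\Lambda$. Stop both sums of martingale terms when a state bound or a required membership in $\mathcal U$ first fails. Their increments are then sub-exponential with scale $C\Lambda^2$. By Bernstein's inequality, both sums are at most $C\Lambda^4\sqrt T$ in absolute value with overwhelming probability.

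Subtract the two identities and sum. With $N_t=P_t-P_t^\circ$, what remains is a boundary term $O(\Lambda^4)$ and
$$\sum_{t\ge1}x_t^\top(N_t-N_{t-1})x_t+\sum_{t\ge1}(x_t-x_t^\circ)^\top(P_t^\circ-P_{t-1}^\circ)(x_t+x_t^\circ).\tag{8}$$
Segment boundaries contribute $O(\Lambda^4)$. Elsewhere, $\|N_t-N_{t-1}\|$ is bounded as follows.

- Between two good plain steps it is at most $C\delta\|\Delta_t\|$, because $\partial_\Theta P$ is Lipschitz in the gain.
- Between a good and a bad plain step it is at most $C\|\Delta_t\|$, which we charge to the bad step.
- Within a tracking phase it is at most $C\delta$.
- Between two steps that are not regular it is zero.
- At the endpoints of audits and tracking phases it is at most $C$. There are at most $3T_{\rm au}$ of these.

This bounds the first sum in (8).

For the second sum, $\|P_t^\circ-P_{t-1}^\circ\|\le C\delta$. The difference $x_t-x_t^\circ$ follows the comparator's closed loop, driven by $B_t(u_t-K_t^\circ x_t)$. By Lemma 6.1(a),
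$$\sum_t\|x_t-x_t^\circ\|\le C\sum_t\|u_t-K_t^\circ x_t\|\le C\Lambda^2\Big(\sum_t\|\Delta_t\|+T_{\rm tr}+T_{\rm au}\Big).$$
Substituting into (8) completes the proof. ∎

**Lemma 7.5 (Main Lemma).** With overwhelming probability, if $\pi$ is valid then $\mathrm{Reg}(\pi)\le C\Lambda^{46}\delta^2T$.

*Proof.* When a coin is drawn at time $t$, let $\bar g_t$ be the conditional mean of $g_t$ just before the draw. At other times let $\bar g_t=g_t$. Always $\|\bar g_t\|\le C$. At a good coin time, Lemma 7.1(b) gives $\|\bar g_t-\nabla J_t(K_t)\|\le C\delta\Lambda^{20}$.

Lemmas 6.1(b), 6.1(c) and 7.2(b) now give
$$J_t(\tilde K_t)-J_t(K_t^\circ)\le\langle\bar g_t,\Delta_t\rangle-\mu\|\Delta_t\|^2+\begin{cases}C\delta\Lambda^{20}\|\Delta_t\|&\text{at good plain steps},\\-c&\text{at tracking steps},\\C\|\Delta_t\|&\text{at bad plain steps},\\C&\text{at audit steps}.\end{cases}\tag{9}$$
In the last two cases the left side is zero, and boundedness of $\bar g_t$ and $\Delta_t$ suffices.

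The projected update satisfies
$$\langle g_t,\Delta_t\rangle\le\frac{\|K_t-K_t^\circ\|^2-\|K_{t+1}-K_t^\circ\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2.$$
Telescope on each segment, and use $\|g_t\|\le C\delta^{-2}$ with Lemma 7.3(b). This yields
$$\sum_t\langle g_t,\Delta_t\rangle\le\frac\mu2\sum_t\|\Delta_t\|^2+C\Lambda^2\delta^{-2}.\tag{10}$$

The variables $X_t=\langle\bar g_t-g_t,\Delta_t\rangle$ are martingale differences along successive coin times, because each audit ends before the next coin. They are bounded by $C\delta^{-2}$ and have conditional variance at most $C\delta^{-2}\|\Delta_t\|^2$. For $\lambda$ a small multiple of $\delta^2$, the process $\exp\big(\lambda\sum(X_t-\frac\mu4\|\Delta_t\|^2)\big)$ is therefore a supermartingale. With overwhelming probability,
$$\sum_tX_t\le\frac\mu4\sum_t\|\Delta_t\|^2+C\Lambda^2\delta^{-2}.\tag{11}$$

Within a full block, $\|\Delta_t\|$ is at most its block average plus the distance the iterate travels in that block. There are at most $S$ shorter blocks. Lemma 7.3(a) and (b) thus give
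$$\sum_{t\text{ bad}}\|\Delta_t\|\le C\delta\Lambda^{19}\sum_t\|\Delta_t\|+C\Lambda^4\delta^{-2}.\tag{12}$$

Insert (9)–(12) and Lemma 7.3(c) into Lemma 7.4. The coefficient of $T_{\rm tr}$ is at most $-c+C/\Lambda+C\delta\Lambda^4<0$. Since $L$, $\delta^{-2}$ and $\sqrt T$ are at most $\delta^2T$,
$$\mathrm{Reg}(\pi)\le\sum_t\Big(C\delta\Lambda^{23}\|\Delta_t\|-\frac\mu4\|\Delta_t\|^2\Big)+C\Lambda^{14}\delta^2T\le C\Lambda^{46}\delta^2T.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 7.5 to the $T^{O(1)}$ policies whose gains lie in a $1/T$-net of $\mathcal B$. Every $\pi\in\Pi$ rounds to a valid policy of this kind. When all $\|w_t\|\le\Lambda$, Lemma 6.1(a) shows that rounding changes each state by at most $C\Lambda/T$, and the total cost by at most $C\Lambda^2$. Hence $\mathrm{Reg}\le C\Lambda^{46}\delta^2T$ with overwhelming probability.

It remains to control the exceptional event. We may suppose that $\Pi\ne\emptyset$. Each segment then has a gain in $\mathcal N$ that forms a pair in $\mathcal U$ with all its systems. Let $\bar W$ be the largest norm of any $w_t$ or $\xi_t$.

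After an abort, consider an attempt $j$ with $G^{j-1}\Lambda^3\ge\bar W$. It starts from a state of norm at most $C_0G^{j-1}\Lambda^3$. If it uses the gain just described, Lemma 6.1(a) and the choice of $G$ make it last until the segment ends. So at most $S|\mathcal N|$ attempts with $G^{j-1}\Lambda^3\ge\bar W$ occur.

All states and actions are therefore at most $C(\Lambda^3+\bar W)$, and surely $\mathrm{Reg}\le CT(\Lambda^3+\bar W)^2$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expectation. Recalling that $\delta$ was replaced by $\max\{\delta,T^{-1/4}\}$ finishes the proof. ∎

## 8 Conclusion

Against an adaptive adversary, and with the problem parameters fixed, the drift allowed in [1] can be raised from $1/T$ to $T^{-1/4}$ while keeping $\tilde O(\sqrt T)$ regret. With two or more states, no learner can tolerate a polynomially faster drift. For an adversary with a fixed positive delay, our results place the critical rate between $T^{-1/4}$ and $T^{-1/8}$, and we leave its value open. It also remains to obtain Theorem 2 with polynomial dependence on the dimensions.
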